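\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate,fullpage}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{fact}[lemma]{Fact}
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{remark}
\newtheorem{example}[lemma]{Example}

\DeclareMathOperator{\range}{range}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sym}{\mathbb{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\trans}{\top}
\newcommand{\qede}{\hfill$\Diamond$}

\title{Strong Regularity of Distance Matrix Completion\\ in General Position}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tam's criterion for strong regularity in low-rank Euclidean distance matrix completion involves the unknown solution. We ask which patterns of known entries make it hold at every configuration in general position in $\R^s$. For $s\leq3$, these patterns are characterized by a graph reduction which runs in polynomial time. For each $s\geq4$, recognizing them is complete for the universal theory of the reals.
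\end{abstract}

\section{Introduction}
Recovering points in $\R^s$ from some of their distances can be posed as a feasibility problem, with one constraint recording the data and the other requiring a matrix to be positive semi-definite of rank at most $s$ \cite{ABT}. Local convergence theory for projection methods relies on \emph{strong regularity} of the constraints \cite{Phan}. Using his normal cone formulae for non-negative sparsity sets, Tam \cite{Tam} characterized this property for distance matrices. His criterion depends on the graph of known distances, but also on the solution being sought.

One way to remove the dependence, proposed in \cite{Tam}, is to consider generic solutions. The criterion says that a framework has no \emph{equilibrium stress}, so this leads to classical rigidity theory \cite{AR,Laman}. Genericity, however, excludes configurations which show no evident degeneracy. For instance, $K_{3,3}$ is generically stress-free in the plane, but is stressed whenever its vertices lie on a circle \cite{BR}. Since any cycle placed on a line is stressed, some hypothesis on the points is needed. The natural one is \emph{general position}: no three points on a line in $\R^2$, no four on a plane in $\R^3$, and so on.

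The closest earlier results concern $(s+1)$-connected graphs. By a theorem of Lov\'asz, Saks and Schrijver \cite{LSS}, as applied by Alfakih \cite{Alfakih}, such a graph is stressed at some configuration in general position. Connelly, Gortler and Theran \cite{CGT} study the set of these stresses of maximal rank. In the plane, Karpenkov \cite{Karpenkov} gives geometric conditions on a configuration for a stress to exist. These results do not identify the graphs which are never stressed in general position. In particular, excluding $(s+1)$-connected subgraphs is not enough (Example~\ref{ex:space}).

\bigskip

Here we ask for which graphs strong regularity holds at \emph{every} configuration in general position. For $s\leq3$ we give a combinatorial answer which can be checked in polynomial time (Theorem~\ref{th:low}). Two reduction rules suffice in the plane. In space exactly one more is needed, for chains of octahedra joining two copies of $K_5$. For each $s\geq4$, the question is as hard as deciding whether a system of polynomial equations has no real solution (Theorem~\ref{th:high}). A similar break between dimensions three and four is familiar for polytopes \cite{RG}.

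\bigskip

Section~\ref{sec:prelim} fixes notation, and Section~\ref{sec:adm} recasts the question in terms of sparse vectors in the range of a symmetric matrix. The two main results are proved in Sections~\ref{sec:low} and~\ref{sec:high}. Section~\ref{sec:appl} gives examples and a consequence for the Douglas--Rachford method.

\section{Preliminaries and Notation}\label{sec:prelim}
Throughout, $s\geq1$ and $G$ is a graph on $V=\{1,\dots,n\}$ with $n\geq s+1$. The number of non-zero entries of a vector $u$ is $\|u\|_0$, the entrywise product is $\odot$, and $\R^S$ is the space of vectors supported in $S\subseteq V$. A symmetric matrix \emph{fits} a graph $H$ if it is supported in $V(H)\times V(H)$ and its off-diagonal entries vanish outside the edges of $H$. A $k$-connected graph is required to have more than $k$ vertices.

Let $p_1,\dots,p_n\in\R^s$ be the rows of a matrix $p$, and set $\overline X_{ij}:=\|p_i-p_j\|^2$. Let the columns of $W$ be an orthonormal basis of $\one^\perp$, and let $\mathcal S_s$ denote the positive semi-definite matrices of rank at most $s$. The constraint sets of \cite{Tam} are
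\begin{align*}
C_1&:=\{X\in\Sym^n:X\geq0,\ X_{ij}=\overline X_{ij}\text{ if $i=j$ or $ij$ is an edge of $G$}\},\\
C_2&:=\{X\in\Sym^n:-W^\trans XW\in\mathcal S_s\}.
\end{align*}
They are \emph{strongly regular} at $\overline X$ if their Mordukhovich normal cones satisfy $N_{C_1}(\overline X)\cap-N_{C_2}(\overline X)=\{0\}$. A \emph{stress} of $(G,p)$ is a matrix $Y$ which fits $G$ and satisfies $Y\one=0$ and $Yp=0$.

\begin{fact}[Tam {\cite[Th.~5.12]{Tam}}]\label{fact:tam}
Suppose the points $p_i$ are distinct and affinely span $\R^s$. Then $\{C_1,C_2\}$ is strongly regular at $\overline X$ if and only if $(G,p)$ has no non-zero stress. In that case, the Douglas--Rachford method started near $\overline X$ converges $R$-linearly to a point of $C_1\cap C_2$.
\end{fact}
\begin{proof}
The cited criterion forbids non-zero matrices $Y=-W\widehat YW^\trans$ which fit $G$ and satisfy $\widehat X\widehat Y=0$, where $\widehat X=-W^\trans\overline XW=2W^\trans pp^\trans W$. A symmetric $Y$ has this form exactly when $Y\one=0$, and then $\widehat X\widehat Y=0$ is equivalent to $Yp=0$.
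\end{proof}

The points are in \emph{general position} if any $s+1$ of them are affinely independent. We call $G$ \emph{$s$-safe} if $\{C_1,C_2\}$ is strongly regular at $\overline X$ for every such configuration.

\begin{fact}[Orthogonal representations \cite{LSS}]\label{fact:lss}
The vertices of an $(s+1)$-connected graph on $k$ vertices can be assigned vectors in $\R^{k-s-1}$ so that distinct non-adjacent vertices receive orthogonal vectors, and any $k-s-1$ of the vectors are linearly independent.
\end{fact}

The class $\exists\R$ consists of the decision problems reducible in polynomial time to the existential theory of the reals. It contains NP, and real solvability of a system of polynomial equations with integer coefficients is complete for it \cite{SS}. The complementary class is $\forall\R$.

\section{Admissible Matrices}\label{sec:adm}
Call $Y\in\Sym^n$ \emph{admissible} if
$$\|u\|_0\geq s+2\quad\text{for every non-zero }u\in\range Y.$$
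Equivalently, any $s+1$ coordinates of a vector in $\ker Y$ can be prescribed. Among matrices of a fixed rank, this is an open condition. An admissible matrix which fits a graph on $k\geq s+1$ vertices has rank at most $k-s-1$. If equality holds, every set of $s+2$ of these vertices is the support of a vector in its range.

\begin{proposition}[Stresses in general position]\label{prop:adm}
Every stress of a configuration in general position is admissible. Conversely, every admissible matrix which fits $G$ has the same zero pattern as such a stress. Thus $G$ is $s$-safe if and only if no non-zero admissible matrix fits $G$.
\end{proposition}
\begin{proof}
The range of a stress consists of affine dependencies, which gives the first claim. For the converse we rescale, as in \cite{Alfakih}. If $Y$ is admissible, a generic $n\times(s+1)$ matrix $K$ with $YK=0$ has no vanishing maximal minor and no zero in its first column. Let $D$ be the diagonal matrix formed from that column. Then $D^{-1}K=[\one\ p]$ with $p$ in general position, and $DYD$ is a stress of $(G,p)$.
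\end{proof}

Splitting stresses along small separators is a standard device in rigidity theory (see, for example, \cite{Garamvolgyi}). We need a version which controls the ranges.

\begin{lemma}[Splitting]\label{lem:split}
Let $Y$ be admissible and fit $H$. Suppose $V(H)=V_1\cup V_2$, where $S:=V_1\cap V_2$ has $s$ elements and no edge joins $V_1\setminus S$ to $V_2\setminus S$. Then $Y=Y_1+Y_2$, where $Y_i$ is symmetric, supported in $V_i\times V_i$, and $\range Y_i\subseteq\range Y$.
\end{lemma}
\begin{proof}
Kernel vectors can be prescribed on $S$, so the columns indexed outside $S$ span $\range Y$. Hence $\range Y$ is the direct sum of its intersections with $\R^{V_1}$ and $\R^{V_2}$. Let the columns of $B_1,B_2$ be bases of these spaces, and write $Y=\sum_{i,j}B_iZ_{ij}B_j^\trans$. By admissibility, the rows of $B_i$ indexed by $V_i\setminus S$ form a matrix $B_i'$ of full column rank. The block $B_1'Z_{12}(B_2')^\trans$ of $Y$ vanishes, so $Z_{12}=0$.
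\end{proof}

\begin{lemma}[Perturbations of constant rank]\label{lem:pert}
Let $Y$ be symmetric with range $U$. The following hold for all small $\tau$.
\begin{enumerate}[(a)]
\item Let $M=I+\tau e_y\xi^\trans$. Then $MYM^\trans$ has the rank of $Y$ and has range $MU$. Off the diagonal, it is obtained from $Y$ by adding $\tau Y\xi$ to row and column $y$.
\item Let $\delta+\psi\in U$ with $\psi\notin U$. There is $\sigma=O(\tau)$ such that
$$Y_\tau:=Y+\sigma\delta\delta^\trans-\tau\psi\psi^\trans$$
has the rank of $Y$. For each $u\in U$ there is a number $\gamma$, independent of $\tau$, with $u-\tau\gamma\psi\in\range Y_\tau$.
\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows by expanding the product. For (b), choose $\kappa\in\ker Y$ with $\psi^\trans\kappa=1$, so that $\delta^\trans\kappa=-1$. Adding a multiple of $\kappa$ to a preimage, we can write any $u\in U$ as $Y\eta$ with $\delta^\trans\eta=0$. Then $Y_\tau\eta=u-\tau(\psi^\trans\eta)\psi$. Now take $u=\delta+\psi$ and set $\sigma:=\tau/(1-\tau\psi^\trans\eta)$. The matrix $Y_\tau$ annihilates both $\kappa+\sigma\eta$ and $\ker Y\cap\psi^\perp$, so its rank does not exceed that of $Y$. Equality follows from lower semi-continuity of the rank.
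\end{proof}

\begin{corollary}[Connected graphs \cite{LSS}]\label{cor:full}
Every $(s+1)$-connected graph on $k$ vertices is fitted by an admissible matrix of rank $k-s-1$ which is non-zero on every edge.
\end{corollary}
\begin{proof}
The Gram matrix $Y$ of the vectors in Fact~\ref{fact:lss} is admissible and has this rank. If it vanishes on an edge $yy'$, apply Lemma~\ref{lem:pert}(a), with the support of $Y\xi$ consisting of $y$, $y'$ and $s$ other neighbours of $y$. Repeat as needed.
\end{proof}

\section{Dimensions at Most Three}\label{sec:low}
\subsection{The Reduction}
We operate on a collection of multigraphs, called \emph{pieces}, whose vertex sets are subsets of $V$. Initially the only piece is $G$. As in the decomposition into triconnected components \cite{HT}, pieces acquire \emph{virtual} edges. These are created in pairs, called \emph{twins}, and deleting one also deletes the other. A piece is \emph{small} if it has $s+1$ vertices, and \emph{large} if it has more. Connectivity and isomorphism type refer to the underlying simple graph.

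\begin{enumerate}
\item[(R1)] If a large piece is not $(s+1)$-connected, choose $V_1,V_2,S$ as in Lemma~\ref{lem:split} with $V_1,V_2\neq S$. Distribute its edges between two new pieces on $V_1$ and $V_2$. Add a complete graph of virtual edges on $S$ to each, corresponding edges being twins.
\item[(R2)] If an edge of a small piece is parallel to no other edge of that piece, delete it.
\end{enumerate}

When $s=3$, each triangle added in (R1) is called a \emph{port} for as long as all three of its edges remain. In distributing edges we keep each port in one piece, which is possible because a triangle lies within $V_1$ or $V_2$. We use the same letter for a port and for its vertex set.

A piece is a \emph{cap} for its port $P$ if it is $K_5$ and none of its other edges is parallel to an edge of $P$. A piece is a \emph{link} for two of its ports if none of its other edges is parallel to an edge of either port, and either
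\begin{itemize}
\item it is small and the two ports have the same vertices, or
\item it is the octahedron $K_{2,2,2}$ and the two ports share exactly one vertex.
\end{itemize}
A \emph{chain} is a sequence of distinct pieces $H_0,\dots,H_k$, with $k\geq1$, in which consecutive pieces are joined by twin ports, $H_0$ and $H_k$ are caps for these ports, and the other pieces are links for them.

\begin{enumerate}
\item[(R3)] If $s=3$ and there is a chain, delete the edges of the ports joining its pieces.
\end{enumerate}

The \emph{reduction} applies these rules, in any order, until none applies. The uses of (R1) define a binary tree whose leaves are the current pieces. We write $V_N$ for the vertex set of a node $N$ of this tree.

Suppose pieces $H_0,\dots,H_k$ are joined consecutively by distinct pairs of twin ports. Let the oldest pair join $H_{j-1}$ to $H_j$, and suppose it arose from splitting $N$. Then $H_0,\dots,H_{j-1}$ lie below one child of $N$, and $H_j,\dots,H_k$ lie below the other. Hence twin ports join the pieces into a forest. Moreover, a vertex common to $H_0$ and $H_k$ belongs to the oldest pair of ports. By induction,
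\begin{equation}\label{eq:common}
\text{a vertex common to $H_0$ and $H_k$ belongs to all the joining ports.}
\end{equation}

If the edges of a port $P=\{i,j,k\}$ carry non-zero weights $\omega$, we set
$$w_P:=\frac{e_i}{\omega_{jk}}+\frac{e_j}{\omega_{ik}}+\frac{e_k}{\omega_{ij}}.$$

\begin{proposition}[Deleted edges]\label{prop:sound}
For every $s$, the reduction takes polynomial time. An admissible matrix $Y$ which fits $G$ vanishes on every edge of $G$ that the reduction deletes.
\end{proposition}
\begin{proof}
The positive integers $|V(H)|-s$, summed over the pieces $H$, always total $n-s$. So (R1) is used fewer than $n$ times, and only polynomially many edges ever occur. Each rule can be tested in polynomial time, since chains are paths in a forest.

We maintain weights on the edges, and a matrix $Y_H$ fitting each piece $H$, with the following properties. An edge $ij$ of $G$ has weight $Y_{ij}$, and twins have opposite weights. Each off-diagonal entry of $Y_H$ is the sum of the weights of the corresponding edges of $H$. Finally, $\range Y_H\subseteq\range Y$. We must show that only edges of weight zero are deleted.

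For (R1), use Lemma~\ref{lem:split} and give each new edge the weight needed to produce the correct entry. The weights of twins are then opposite. For (R2), admissibility gives $Y_H=0$ on a small piece, so the deleted edge has weight zero.

Now consider a chain. In $K_5$ or the octahedron, each row of $Y_H$ is either zero or non-zero on a whole closed neighbourhood. Thus $Y_H$ is either zero or non-zero on every edge. In a small link the two ports have opposite weights. The weights on the joining ports are therefore all zero or all non-zero. Assume the latter.

In a cap, $Y_H=\pm uu^\trans$, and the restriction of $u$ to the port $P$ is a non-zero multiple of $w_P$. In an octahedral link, label the ports $P=\{x,y,y'\}$ and $P'=\{x,z,z'\}$ so that $yz'$ and $y'z$ are non-edges. The matrix $Z:=Y_H$ has rank at most two. Its minor with rows $x,y,z$ and columns $x,y',z'$ therefore vanishes, which gives
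$$Z_{xx}=\frac{Z_{xy}Z_{xy'}}{Z_{yy'}}+\frac{Z_{xz}Z_{xz'}}{Z_{zz'}},
\qquad\text{that is,}\qquad Ze_x=Z_{xy}Z_{xy'}\,w_P+Z_{xz}Z_{xz'}\,w_{P'}.$$
Hence the vectors $w_P$ along the chain are proportional modulo $\range Y$. It follows that $\range Y$ contains a vector $v_0+v_k$, where the support of $v_0$ (resp.\ $v_k$) consists of the two vertices of $H_0$ (resp.\ $H_k$) outside its port. These supports are disjoint by \eqref{eq:common}. So $\|v_0+v_k\|_0=4$, contrary to admissibility.
\end{proof}

\subsection{Constructing Stresses}
Let $s\leq3$, and suppose the reduction has stopped. A \emph{loading} of a node $N$ assigns non-zero weights to all edges of the pieces $H$ below $N$, and a matrix $Y_H$ fitting each of these pieces, such that:
\begin{itemize}
\item twins which both lie below $N$ have opposite weights;
\item each off-diagonal entry of $Y_H$ is the sum of the corresponding weights in $H$;
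\item $Y_H=0$ if $H$ is small, and $Y_H$ is as in Corollary~\ref{cor:full} if $H$ is large.
\end{itemize}
Set $U_N:=\sum_H\range Y_H$. The loading is \emph{good} if $\|\sum_Hu_H\|_0\geq s+2$ whenever the vectors $u_H\in\range Y_H$ are not all zero. This is an open condition, because the ranks are fixed. Every leaf has a loading, since (R1) and (R2) do not apply, and every loading of a leaf is good. Our aim is a good loading of the root.

Given an invertible diagonal matrix $D$ and a sign $\epsilon$, we may \emph{rescale} a loading. Each $Y_H$ becomes $\epsilon DY_HD$, and weights on $ij$ are multiplied by $\epsilon D_{ii}D_{jj}$. This preserves goodness. On a set of at most three vertices, the factors $\epsilon D_{ii}D_{jj}$ with $i\neq j$ can be given any non-zero values, with $\epsilon=1$ and $D$ near $I$ if those values are near $1$. Thus, if $N$ has children $N_1,N_2$, any loadings of them combine into a loading of $N$ after rescaling $N_2$. Likewise, any small change to a loading of $N$ on $N_1$ extends to $N$ by a small rescaling of $N_2$.

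The difficulty is to keep the combined loading good when $s=3$. We assume $s=3$ for the next three lemmas.

A port below $N$ is \emph{free} if its twin is not below $N$. A \emph{source} for $N$ is either a subspace $\R^{\{a,a'\}}$, or a line $\R(\pi\odot w_P)$, where $P$ is a free port and $\pi$ is a fixed vector with support $P$. In the second case the source depends on the loading. Rescaling replaces $U_N$, and each source, by its image under $D$. If the loading is good, $|S|=3$, and the source $A$ is a line or has $a,a'\notin S$, then
\begin{equation}\label{eq:line}
\dim\bigl((A+U_N)\cap\R^S\bigr)\leq1.
\end{equation}
Indeed, $U_N\cap\R^S=\{0\}$, and $U_N\cap\R^{S\cup\{a,a'\}}$ has dimension at most one. Relative to a given loading, we say that $A$ \emph{feeds} $(P,\pi)$ in $N$ if
$$\pi\odot w_P\in A+U_N\quad\text{for that loading and all nearby loadings of }N.$$

\begin{lemma}[A single piece]\label{lem:piece}
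Let $H$ be a leaf in which $A$ feeds $(P,\pi)$. Suppose that either (i) $A=\R^{\{a,a'\}}$, or (ii) $A=\R w_{P'}$ for another port $P'$. Then $\pi$ is constant on $P$. In case (i), $H$ is a cap for $P$. In case (ii), it is a link for $P$ and $P'$.
\end{lemma}
\begin{proof}
Write $Y:=Y_H$, $U:=\range Y$ and $\phi:=\pi\odot w_P$, and choose $x\in A$ with $u:=\phi+x\in U$. By admissibility $x\neq0$, and in case (i) the vertices $a,a'$ lie in $V(H)\setminus P$.

Any four of the unit vectors form a basis of $\R^{V(H)}/U$. Let $q\neq0$ be the class of $\phi$, and let $[B]$ be the span of the classes of the unit vectors indexed by $B$. Then
\begin{equation}\label{eq:meet}
[B]\cap[B']=[B\cap B']\quad\text{whenever }|B\cup B'|\leq4.
\end{equation}
In particular, if $q\in[B]$ and $|B\cup P|\leq4$, then $B\supseteq P$. In case (ii) the same holds for $P'$.

\emph{Step 1: parallel edges.} Suppose an edge of $P$ is parallel to an edge which, in case (ii), is not in $P'$. Moving weight between the two changes exactly one entry of $w_P$ and leaves $A+U$ unchanged. This contradicts \eqref{eq:line}. The same argument applies to $P'$, since $w_{P'}\in\R\phi+U$ for all nearby loadings.

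If $P$ and $P'$ share two vertices, then by \eqref{eq:meet} they share all three, and $\phi$ stays proportional to $w_{P'}$. If $H$ is small, the ports have opposite weights, so $\pi$ is constant and $H$ is a link. If $H$ is large, two parallel port edges have weights with non-zero sum. Moving weight between them changes their ratio and destroys the proportionality, which is impossible.

We may now assume that $H$ is large, that $|P\cap P'|\leq1$ in case (ii), and that the port weights are entries of $Y$. Every nearby matrix of the same rank which fits $H$ comes from a nearby loading. If $H=K_5$ in case (i), then $Y$ is a multiple of $uu^\trans$, so $\pi$ is constant and we are done. In case (i), we therefore assume $|V(H)|\geq6$ and seek a contradiction.

\emph{Step 2: perturbing an edge.} Call an edge $e$ \emph{remote} if it is disjoint from $P$ and, in case (ii), is not an edge of $P'$. For such an edge, take $\delta+\psi\in U$, where $\delta$ has support $e$ and $\psi$ has support $P$. In case (ii) we also allow the choice $(\delta,\psi)=(x,\phi)$.

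For each choice, the matrix $Y_\tau$ of Lemma~\ref{lem:pert}(b) fits $H$ and leaves $A$ unchanged. For the last choice, this is because $xx^\trans$ is proportional to $Y$ on the edges of $P'$. By \eqref{eq:line}, $\phi-\tau\gamma\psi$ is proportional to the new value of $\pi\odot w_P$. Write $P=\{i,j,k\}$, $\rho_i:=\psi_i/\phi_i$ and $c:=\psi_i\psi_j\psi_k\neq0$. Then
$$\frac{(\phi_i-\tau\gamma\psi_i)(Y_{jk}-\tau\psi_j\psi_k)}{\pi_i}
=(1-\tau\gamma\rho_i)\Bigl(1-\frac{\tau c}{\rho_i\pi_i}\Bigr)$$
is independent of $i\in P$ for all small $\tau$. Hence so is the unordered pair $\{\gamma\rho_i,\ c/(\rho_i\pi_i)\}$. There are two possibilities.
\begin{itemize}
\item If $\gamma\neq0$, then taking products shows that $\pi$ is constant. Also, two of the $\rho_i$ coincide.
\item If $\gamma=0$, then $\rho_i\pi_i$ is constant. Equivalently, $\psi$ is proportional to $w_P$.
\end{itemize}
In case (ii), the choice $\psi=\phi$ shows that $\pi$ is constant either way. In case (i), the connected graph $H-P$ has at least two non-parallel edges. They cannot both have $\gamma=0$, as a combination of their vectors $\delta+\psi$ would have between one and four non-zero entries. So $\pi$ is constant here too.

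Consequently, two of the $\rho_i$ coincide for every remote edge. A non-zero multiple of $\phi$ then differs from $\psi$ in at most one entry. Thus
\begin{equation}\label{eq:plane}
\text{for each remote edge $e$ there is $k\in P$ with }q\in[e\cup\{k\}].
\end{equation}
In case (i), connectedness of $H-P$ gives a remote edge, say $av$, with $v\notin\{a,a'\}$. Since $q\in[a,a']$, \eqref{eq:meet} and \eqref{eq:plane} give $q\in[a]$, which is impossible. Only case (ii) remains. As $\pi$ is constant, its hypothesis is now symmetric in $P$ and $P'$.

\emph{Step 3: each vertex of $P\cup P'$ has exactly four neighbours.} Let $P'=\{y,y',y''\}$, and suppose $y$ has at least five neighbours. Apply Lemma~\ref{lem:pert}(a), with the support of $Y\xi$ consisting of $y$, $y'$ and three further neighbours other than $y''$. This changes $Y_{yy'}/Y_{yy''}$ but does not change $U+\R e_y$. So it changes the direction of $w_{P'}$ modulo $U+\R e_y$. That direction must remain equal to the direction of $w_P$. If $y\notin P$, then $w_P$ is unchanged. If $y\in P$, the common direction is the intersection of the two distinct fixed planes spanned by $P\setminus\{y\}$ and $P'\setminus\{y\}$. Either way we have a contradiction.

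\emph{Step 4: identifying the graph.} Put $R:=V(H)\setminus(P\cup P')$. Let $y\in P'\setminus P$, and let $v,z$ be its neighbours outside $P'$. Column $y$ of $Y$ agrees on $P'\setminus\{y\}$ with a non-zero multiple of $w_{P'}$, so $q\in[y,v,z]$. By the remark after \eqref{eq:meet}, $v$ and $z$ cannot both lie in $P$. Say $v\in R$. By \eqref{eq:plane}, $q\in[y,v,k]$ for some $k\in P$. Since $q\notin[y,v]$, we get $z=k\in P\setminus P'$.

By symmetry, the neighbours of $z$ outside $P$ are $y$ and some $v'\in R$, and $q\in[y,v',z]$. Since $q\notin[y,z]$, we get $v'=v$. So the vertices of $P'\setminus P$ and $P\setminus P'$ are matched in adjacent pairs, and the two vertices of each pair have the same unique neighbour in $R$. A vertex of $P\cap P'$ has no neighbour in $R$. By $4$-connectivity, $R$ consists of these at most three neighbours.

If $|P\cap P'|=1$, there are two pairs. Every vertex has at least four neighbours, so $|R|=1$ and $H$ is the octahedron, as required.

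If $P\cap P'=\emptyset$, the same count shows that $R$ is a triangle or a single vertex. For a triangle, \eqref{eq:plane} applied to both $P$ and $P'$ gives $q\in[e]$ for each edge $e$ of $R$, and so $q=0$. If $R=\{v\}$, then $v$ is adjacent to every other vertex. Apply Lemma~\ref{lem:pert}(a) at $v$ with $\xi=u$. This leaves $w_P$ and $w_{P'}$ unchanged. The new range contains $u+\tau\|u\|^2e_v$, and also $\phi+x'$ for some $x'\in A$. Their difference is non-zero and supported in $P'\cup\{v\}$, contrary to admissibility. Disjoint ports therefore cannot occur.
\end{proof}

\begin{lemma}[Crossing a separator]\label{lem:cross}
Let $N$ be a loaded node with children $N_1,N_2$ and separator $S$, and let $A_i$ be a source for $N_i$. Suppose that the two spaces $(A_i+U_{N_i})\cap\R^S$ are one and the same line for all nearby loadings. Suppose also that, for the given loading, this line is spanned by a vector $\psi$ with support $S$. Then the twin ports $P_1,P_2$ created at $N$ are intact. Writing $\psi=\pi'\odot w_{P_1}$, the source $A_i$ feeds $(P_i,\pi')$ in $N_i$ for $i=1,2$.
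\end{lemma}
\begin{proof}
If the ports are not intact, some $y\in S$ lies on all their remaining edges. Rescale $N_2$ with $D$ equal to $\lambda^{-1}$ at $y$, to $\lambda$ on $S\setminus\{y\}$, and to $1$ elsewhere, where $\lambda\neq1$ is near $1$. This gives a nearby loading of $N$ in which the lines $\R\psi$ and $\R D\psi$ differ, a contradiction.

Now extend any nearby loading of $N_1$ by rescaling $N_2$. The common line becomes $\R D\psi$, which is spanned by the new value of $\pi'\odot w_{P_1}$. Hence $A_1$ feeds $(P_1,\pi')$. The claim for $N_2$ is symmetric, as $w_{P_2}=-w_{P_1}$.
\end{proof}

\begin{lemma}[Several pieces]\label{lem:many}
Let $N$ have a good loading in which $A$ feeds $(P,\pi)$. Suppose that either
\begin{enumerate}[(i)]
\item $A=\R^{\{a,a'\}}$, or
\item $A=\R w_{P'}$ for another free port $P'$, and $\|v\|_0\geq3$ for all $v\in w_{P'}+U_N$.
\end{enumerate}
Then $\pi$ is constant on $P$, and there is a sequence of distinct pieces below $N$, joined by twin ports, which ends at $P$. In case (i), it consists of a cap followed by links. In case (ii), it starts at $P'$ and consists of links.
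\end{lemma}
\begin{proof}
We use induction on the tree, starting from Lemma~\ref{lem:piece}. Let $N$ have children $N_1,N_2$ and separator $S$, with $P$ below $N_1$. For each nearby loading, write
$$\phi:=\pi\odot w_P=x+u_1+u_2,\qquad x\in A,\quad u_i\in U_{N_i}.$$
Suppose first that $\{a,a'\}\not\subseteq V_{N_2}\setminus S$ in case (i), or that $P'$ lies below $N_1$ in case (ii). Then $\|u_2\|_0\leq4$, so $u_2=0$. Nearby loadings of $N_1$ extend to $N$, so $A$ feeds $(P,\pi)$ in $N_1$ and induction applies.

Otherwise $\psi:=\phi-u_1=x+u_2$ lies in $\R^S$. It is non-zero because $\phi\notin U_{N_1}$. For the given loading its support is $S$. In case (i) this follows from $\|\psi-x\|_0\geq5$, and in case (ii) it follows from the extra hypothesis, as $x\neq0$. By \eqref{eq:line}, Lemma~\ref{lem:cross} applies with $A_1=\R\phi$ and $A_2=A$.

Induction in $N_2$ shows that $\pi'$ is constant, and gives a sequence ending at $P_2$. For nearby loadings of $N_1$ we then have $w_{P_1}\in\R\phi+U_{N_1}$. Since $w_{P_1}\notin U_{N_1}$, the source $\R w_{P_1}$ feeds $(P,\pi)$ in $N_1$.

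It remains to check that no $v\in\psi+U_{N_1}$ has $\|v\|_0\leq2$. In case (ii) this is inherited from $N$. In case (i), $v-x$ would be a vector of $U_N$ with at most four non-zero entries, and it would be non-zero because $a,a'\notin V_{N_1}$. So case (ii) of the induction hypothesis applies in $N_1$. Joining the two sequences completes the proof.
\end{proof}

We can now prove the first main result.

\begin{theorem}[Safe graphs for $s\leq3$]\label{th:low}
Let $s\leq3$, and let $F$ be the set of edges of $G$ which survive the reduction. Every stress of $G$ at a configuration in general position vanishes on the edges outside $F$, and some such stress is non-zero on every edge of $F$. In particular, $F$ does not depend on the choices made, and
$$G\text{ is $s$-safe}\iff F=\emptyset.$$
This can be decided in polynomial time.
\end{theorem}
\begin{proof}
We show by induction that every node $N$ has a good loading. Let $N$ have children $N_1,N_2$ and separator $S$. Consider the loadings of $N$ which are good on both children. They exist by rescaling.

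If one of them is not good, there are non-zero $u_i\in U_{N_i}$ with $\|u_1+u_2\|_0\leq s+1$. Each $u_i$ has at least two non-zero entries in $V_{N_i}\setminus S$, so this is impossible when $s\leq2$. When $s=3$, the vectors $u_1,u_2$ must have supports $S\cup\{a,a'\}$ and $S\cup\{b,b'\}$, and must cancel on $S$. Call the set $\{a,a',b,b'\}$ \emph{bad}.

Choose such a loading with the fewest bad sets. A set which is not bad remains so under small changes, since the ranks are fixed. By minimality, any bad set therefore remains bad for all nearby loadings. If one exists, then by \eqref{eq:line}, Lemma~\ref{lem:cross} applies to $\R^{\{a,a'\}}$ and $\R^{\{b,b'\}}$. Lemma~\ref{lem:many}(i), applied to both children, now produces a chain. This is impossible, because (R3) no longer applies. Hence the loading is good.

For a good loading of the root, $Y:=\sum_HY_H$ is admissible. The weights of twins cancel, so the off-diagonal support of $Y$ is exactly $F$. A diagonal admissible matrix is zero, and all the claims follow from Propositions~\ref{prop:adm} and~\ref{prop:sound}.
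\end{proof}

\section{Higher Dimensions}\label{sec:high}
Rescaling cannot prescribe the weights on all pairs of four vertices, so separators of size four can transmit numerical information. We use this to encode arithmetic by linear dependencies, following the idea of von Staudt used in Mn\"ev's universality theorem \cite{Mnev}.

\begin{theorem}[Safe graphs for $s\geq4$]\label{th:high}
For each fixed $s\geq4$, deciding whether a graph is $s$-safe is $\forall\R$-complete. In particular, it is coNP-hard.
\end{theorem}
\begin{proof}
For fixed $s$, the existence of a configuration in general position with a non-zero stress is an existential sentence of polynomial size. This gives membership. We prove hardness first for $s=4$.

\emph{Step 1: a normal form.} It is $\exists\R$-hard to decide whether a system of equations of the forms $xy=z$ and $x+y=z$ has a solution in non-zero reals. Indeed, given polynomial equations, write each unknown as a difference of two new unknowns. Rearrange each equation so that both sides have non-negative coefficients and a positive constant term. Introduce a variable $o$ with $oo=o$, and evaluate both sides using auxiliary variables, forming coefficients by doubling and adding. Equate two results $x,x'$ by $xo=x'$. A real solution of the original system gives a positive solution of the new one, and any non-zero solution of the new one gives a real solution of the original. We also include $xo=x$ and $ox=x$ for every variable $x$.

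\emph{Step 2: the graph.} Take three vertices $h_1,h_2,h_3$, called \emph{hubs}. We define three kinds of six-element sets, called \emph{blocks}.

For each equation, a \emph{gate} consists of the three hubs and three new vertices $v_1,v_2,v_3$. It makes the following \emph{requests}, each naming a vertex, a variable and a type:
\begin{align*}
xy=z&:\quad(v_1,x,12),\ (v_2,y,23),\ (v_3,z,13);\\
x+y=z&:\quad(v_1,x,12),\ (v_2,y,13),\ (v_3,z,12),\ (v_3,z,13).
\end{align*}
For each request of type $ij$, a \emph{junction} consists of $h_i,h_j$ and four new vertices. A \emph{wire} of type $ij$ with ends $v,v'$ consists of two \emph{wire blocks}
$$\{h_i,h_j,v,c,a,a'\}\quad\text{and}\quad\{h_i,h_j,v',c,b,b'\},$$
where the \emph{middle} vertex $c$ and the \emph{private} vertices $a,a',b,b'$ are new.

Join each requesting vertex to its junction by a wire of the requested type. Join the junctions having the same variable and type in a path, by wires of that type. At a junction, different wires end at different non-hub vertices.

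Let $\widehat G$ be the union of the complete graphs on all blocks. Obtain $G$ by deleting, for each wire, the edges from its two hubs to its ends and its middle vertex. Each deleted edge lies in exactly two blocks, except for $h_1v_3$ at an addition gate, which lies in three.

\emph{Step 3: an admissible matrix gives a solution.} Let $Y\neq0$ be admissible and fit $G$, and hence $\widehat G$. We remove vertices from $\widehat G$ one at a time. A vertex with at most four remaining neighbours has a zero column. If the remaining closed neighbourhood of $v$ is a block, then column $v$ is either zero or has that block as its support. In the latter case, subtract $Ye_ve_v^\trans Y/Y_{vv}$ from the current matrix $Y$. The result is admissible and fits the graph with $v$ removed.

These operations remove all private vertices, and then all middle vertices. What remains is the union of the gates and junctions, which meet only in hubs. Their non-hub vertices can be removed next, and finally the hubs. So the original matrix is
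$$Y=\sum_K\pm g_Kg_K^\trans,$$
where $K$ runs over the blocks, and $g_K$ is zero or has support $K$.

If a deleted edge lies in exactly two blocks, their vectors are both zero or both non-zero. Such edges connect all the blocks, thanks to the equations involving $o$. So every $g_K$ is non-zero.

The deleted edges also force the ratio $g_K(h_j)/g_K(h_i)$ to have a common value $r_{ij}(x)\neq0$ on all junctions and wire blocks of variable $x$ and type $ij$. A gate shares this ratio when the requesting vertex lies on only one wire. Thus a gate for $xy=z$ gives $r_{12}(x)r_{23}(y)=r_{13}(z)$. At a gate for $x+y=z$, the three deleted edges at $v_3$ give a linear dependency, with non-zero coefficients, among
$$(1,r_{12}(x),r_{13}(y)),\qquad(1,r_{12}(z),0),\qquad(1,0,r_{13}(z)).$$
Hence $r_{12}(x)/r_{12}(z)+r_{13}(y)/r_{13}(z)=1$. The gates for $oo=o$, $xo=x$ and $ox=x$ show that $r_{ij}(x)/r_{ij}(o)$ is independent of the type $ij$. These non-zero numbers solve the system.

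\emph{Step 4: a solution gives an admissible matrix.} Given a non-zero solution, we choose vectors $g_K$ with support $K$. On the hubs, take $(1,x,z)$ for a gate $xy=z$, take $(1,x,y)$ for a gate $x+y=z$, and take $(1,x)$ for a junction or wire block of variable $x$. At a non-hub vertex lying in two blocks, choose non-zero entries which make the contributions to its two deleted edges cancel. This is possible because the relevant hub ratios agree. At the vertex $v_3$ of an addition gate, use the coefficients in
$$z(1,x,y)-x(1,z,0)-y(1,0,z)=0.$$
Set the remaining entries in each block equal to $1$. Then $Y:=\sum_Kg_Kg_K^\trans$ is non-zero and fits $G$.

For admissibility, it suffices to show that any non-empty family of blocks has at least six vertices covered exactly once. If it contains three wire blocks, their private vertices suffice. Otherwise, the incidence graph between its blocks and their non-hub vertices is a forest, because a cycle would traverse at least two whole wires.

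Consider a component with $k$ blocks, of which $l$ are gates. It has $4k-l$ incidences, and at most $2(k-1)$ of these occur at shared vertices. So at least $2k+2-l\geq3$ of its vertices are covered once, and we are done if there are two components. If $k\geq2$, then $l\leq k-1$, so the count is at least six unless $k=2$ and $l=1$. In that case it is five, and the hub outside the wire block supplies a sixth. A single block has six vertices. Thus $G$ is $4$-safe exactly when the system has no solution.

\emph{Step 5: raising the dimension.} We use coning \cite{Whiteley}. Let $G'$ be obtained from $G$ by adding a vertex adjacent to all others. Suppose $Y\neq0$ fits $G$ and is admissible for $s$. The vectors of $\range Y$ with exactly $s+2$ non-zero entries lie on finitely many lines. Choose $\xi$ orthogonal to none of them, and put $M:=[I\ \xi]^\trans$. Then $MYM^\trans$ is non-zero, fits $G'$, and is admissible for $s+1$. Conversely, deleting the last row and column of a non-zero matrix with these properties leaves a non-zero matrix which fits $G$ and is admissible for $s$. So $G$ is $s$-safe if and only if $G'$ is $(s+1)$-safe.
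\end{proof}

\section{Implications and Applications}\label{sec:appl}
The reduction gives a convergence guarantee whose hypothesis on the data can be checked before any distance is measured.

\begin{corollary}[Local convergence]
Let $s\geq1$, and suppose the reduction deletes every edge of $G$. For every configuration in general position in $\R^s$, the Douglas--Rachford method started sufficiently near its distance matrix converges $R$-linearly to a point of $C_1\cap C_2$.
\end{corollary}
\begin{proof}
Combine Propositions~\ref{prop:adm} and~\ref{prop:sound} with Fact~\ref{fact:tam}.
\end{proof}

\begin{example}[The plane]
Replace each edge $ij$ of a triangle by a copy of $K_4-ij$. The resulting graph has minimum degree three. Rule (R1) produces three copies of $K_4$ and a small triangle of virtual edges, which (R2) deletes. Each $K_4$ thereby loses an edge, and is then split and deleted. So the graph is $2$-safe. In contrast, no rule applies to $K_{3,3}$.
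\qede\end{example}

\begin{example}[Space]\label{ex:space}
Glue two copies of $K_5$ along a triangle and delete its three edges. One use of (R1) gives a chain of two caps, so the graph is $3$-safe. Geometrically, a non-zero stress at a configuration in general position would force the other four vertices to be coplanar. The same reasoning applies with any number of octahedral links between the caps.

Now restore one edge of the triangle in the graph with no links. After the split no rule applies, and all fifteen edges survive. This graph is not $3$-safe, although it has no $4$-connected subgraph.
\qede\end{example}

\section{Conclusion}
For points in general position in the plane or in space, one can decide efficiently from the pattern of known distances whether Tam's regularity criterion is certain to hold. From dimension four onwards, the same reduction still gives a sufficient condition, but safe graphs have no certificates verifiable in polynomial time unless $\mathrm{NP}=\mathrm{coNP}$. Our configurations all have dimension exactly $s$. Tam's normal cone formula also covers solutions of smaller dimension, and it would be interesting to find the graphs for which strong regularity is automatic in that setting.

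\end{document}
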